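# The Exact Price of Non-isotropic Noise in Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users have means in an unknown $k$-dimensional subspace of $\mathbb R^d$, and user $i$ reports $m_i$ noisy copies of its mean at signal-to-noise ratio $s_i$. Duchi, Feldman, Hu and Talwar showed that arbitrary non-isotropic noise increases the error of recovering the subspace by at most a constant factor. We show that it does have a price, and we compute it. For fixed $k$ and $n$ proportional to $d$, nontrivial recovery is possible if and only if
$$\lim\frac1d\sum_i\big[m_i(m_i-1)s_i^2+m_i(s_i-1)_+^2\big]>1 .$$
For spherical noise the summand is $m_i^2s_i^2$. Below our threshold, one Gaussian example makes every estimator asymptotically orthogonal to the truth. Above it, a polynomial-time estimator succeeds even when every data point has its own unknown noise covariance. The estimator of Duchi et al. does not reach the threshold. We also find the exact leading constant of the minimax error when users are plentiful, and the entire error curve when signals are weak.

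## 1 Introduction

We ask how many users are needed to learn a subspace containing their means, when the size of the noise is known and its shape is not. Duchi, Feldman, Hu and Talwar [DFHT22] gave an efficient estimator for this problem. Their lower bound uses spherical noise and matches it up to a constant factor. This leaves open whether spherical noise is the hardest case, and whether their estimator can be improved.

An example suggests that other noise is harder. Let $\mu_i\sim N(0,uu^{\mathsf T})$ for an unknown unit vector $u$. Each user reports two points $x_{ij}=\mu_i+z_{ij}$, and we put $y_{i\pm}=(x_{i1}\pm x_{i2})/\sqrt2$. With noise $N(0,I)$, the covariances of $y_{i+}$ and $y_{i-}$ are $I+2uu^{\mathsf T}$ and $I$. With the *smaller* noise $N(0,I-uu^{\mathsf T})$, they are $I+uu^{\mathsf T}$ and $I-uu^{\mathsf T}$. The sum of the squared spikes has dropped from $4$ to $2$.

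We prove that this doubles the number of users needed to correlate with $u$, and that no other noise of the same size does more harm. In this example the picture is as follows.

| Noise | Estimator | Users needed |
|---|---|---|
| spherical | optimal [HYFB23, BR22] | $d/4$ |
| arbitrary | optimal (Theorem 3.1) | $d/2$ |
| arbitrary | [DFHT22] (Proposition 3.7) | at least $5d/8$ |

### 1.1 Our contributions

Let $\sigma^2$ be the variance of the means along each direction of the subspace. Let $\eta_i^2$ be the sub-Gaussian variance proxy of user $i$'s noise, and put $s_i=\sigma^2/\eta_i^2$. We write $\theta$ for the maximum principal angle between the estimate and the truth.

**The recovery threshold.** The minimax value of $\mathbb E\sin^2\theta$ stays below $1$ exactly when the condition in the abstract holds (Theorem 3.1). For identical users with $m\ge2$ points and $s\le1$, non-isotropy multiplies the required number of users by exactly $m/(m-1)$. A user with a single point helps to reach the threshold if and only if $\sigma>\eta_i$.

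**The error above the threshold.** The rate in [DFHT22] is governed by $\gamma_i=\big(\frac1{m_is_i}+\frac1{m_i^2s_i^2}\big)^{-1}$. Changing one factor makes it exact. As $n/d$ grows, the minimax value of $\mathbb E\sin^2\theta$ is
$$(1+o(1))\,\frac d{\sum_i\gamma_i^*},\qquad \gamma_i^*=\Big(\frac1{m_is_i}+\frac1{m_i(m_i-1)s_i^2}\Big)^{-1}.$$
When every $m_is_i$ is small, it is $(1+o(1))\min\{1,\,d/\sum_im_i(m_i-1)s_i^2\}$ at every value of $n/d$ (Theorem 3.2).

**Scope.** The rank $k$ is fixed, and the estimator knows $\sigma$ and the $\eta_i$. The threshold is exact at all signal-to-noise ratios. Above it, our two bounds on the error need not coincide outside the two regimes just described.

### 1.2 Related Work

The phase transition of PCA under spherical noise goes back to [BBP05, Pau07]. Perry et al. [PWBM18] study its optimality for positive and negative spikes. The closest sharp results for heterogeneous users are those of Hong et al. [HYFB23], who optimize weighted PCA, and Behne and Reeves [BR22], who prove it information-theoretically optimal. Both assume spherical noise.

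Fan, Johnstone and Sun [FJS18] analyze variance-component estimators for repeated measurements with spherical-plus-spikes covariances. They show that spikes in the noise distort the estimated eigenvectors. Other work treats a noise covariance that is known or can be estimated [LR21, ZM24], or particular Gaussian multi-view models [DHL26, YSL26]. To our knowledge, no sharp threshold was known for unknown covariances that vary from point to point.

Our estimator borrows two ideas. Products over distinct samples were used by Kong and Valiant [KV17] to estimate spectra. Self-avoiding walks, rounded through their top eigenvectors, reach sharp thresholds in block models [HS17] and in spiked Wigner models with independent entries [DHS20]. Our noise coordinates are dependent, so our walks avoid repeating *users*. We also use reserved users to discard spurious directions created by the noise. The lower bounds use two standard tools: integration by parts against a posterior, and a least favorable parametric submodel.

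We do not treat the linear models setting of [DFHT22]. See [NSXY24, CCK26] for later work on it.

### 1.3 Paper Organization

Section 2 gives the model and the results we cite. Section 3 presents our bounds and derives the main theorems from them. The technical proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. For $k$-dimensional subspaces $\Gamma,\hat\Gamma$ with orthogonal projections $P,\hat P$, the maximum principal angle satisfies $\sin\theta=\|P-\hat P\|$ and $\cos\theta=\min_{u\in\Gamma,\|u\|=1}\|\hat Pu\|$.

**Model.** The means $\mu_1,\dots,\mu_n$ are i.i.d. $N(0,\sigma^2P)$, and we observe $x_{ij}=\mu_i+z_{ij}$ for $j\le m_i$. Given all the means, the $z_{ij}$ are independent and satisfy
$$\mathbb E\exp\langle v,z_{ij}\rangle\le\exp(\eta_i^2\|v\|^2/2)\qquad\text{for all }v\in\mathbb R^d. \tag{1}$$
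Their laws may depend on $i$, $j$, $\Gamma$ and the means. Condition (1) implies mean zero and covariance at most $\eta_i^2I$, and it admits every Gaussian with these two properties. This is the model of [DFHT22, Section 3.2], with the sub-Gaussian constant normalized.

An *instance* consists of $\Gamma$ and the noise laws. Define
$$\mathrm{Risk}_d=\inf_{\hat\Gamma}\ \sup_{\text{instances}}\ \mathbb E\sin^2\theta .$$

**Assumption 2.1.** As $d\to\infty$, the parameters $k$, $\sigma$ and $M\ge2$ are fixed, $1\le m_i\le M$, and $1/M\le s_i\le M$. The measures $\frac1d\sum_i\delta_{(m_i,s_i)}$ converge weakly to a finite measure $\nu$ with $\nu(m\ge2)>0$. We write $\alpha=\lim n/d$ for its total mass.

We make this assumption throughout, and use three published results.

**Fact 2.1** (Marchenko–Pastur law with signed weights [SB95]). Let $\xi_a\sim N(0,I_d)$ be independent. Let $\tau_a$ be bounded reals such that $\frac1d\sum_a\delta_{\tau_a}$ converges weakly to a finite measure $\varrho$. Put $H=\frac1d\sum_a\tau_a\xi_a\xi_a^{\mathsf T}$. For $\operatorname{Im}z>0$, the quantity $\frac1d\operatorname{tr}(z-H)^{-1}$ converges almost surely to a number $g=g(z)$ with $\operatorname{Im}g<0$ and
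$$z=\frac1g+\int\frac{\tau}{1-\tau g}\,d\varrho(\tau).$$
Perturbations of $H$ of bounded rank do not change the limit.

**Fact 2.2** (van Trees inequality [GL95]). Suppose a smooth family indexed by $h\in[-w,w]$ has Fisher information at most $\mathcal I$. Under the squared-cosine prior on this interval, every estimator has mean squared error at least $1/(\mathcal I+10/w^2)$.

**Fact 2.3** ([DFHT22, Corollary 3.2]). Suppose $n'$ users have fixed means spanning a $k$-dimensional subspace of $\mathbb R^K$, two points each, and noise levels at most $\eta$. Let $\sigma_\ell^2$ be the $\ell$-th largest eigenvalue of $\frac1{n'}\sum_i\mu_i\mu_i^{\mathsf T}$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, the top-$k$ eigenspace of $\sum_i(x_{i1}x_{i2}^{\mathsf T}+x_{i2}x_{i1}^{\mathsf T})$ satisfies
$$\sin\theta=O\Big(\frac{\eta\sigma_1+\eta^2}{\sigma_k^2}\sqrt{\frac{K+\log(1/\delta)}{n'}}\Big).$$

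## 3 Principal Component Analysis

Define
$$\kappa=\int\big[m(m-1)s^2+m(s-1)_+^2\big]d\nu,\qquad J(q)=\int\frac{m(m-1)s^2}{1+q(m-1)s}\,d\nu .$$
Note that $J(1)=\lim\frac1d\sum_i\gamma_i^*$, where $\gamma_i^*=0$ if $m_i=1$.

**Theorem 3.1** (Threshold). *If $\kappa\le1$, then $\mathrm{Risk}_d\to1$. If $\kappa>1$, then $\limsup\mathrm{Risk}_d<1$, and a polynomial-time estimator achieves this.*

**Theorem 3.2** (Error).

*(a) If $J(0)>1$, let $q_*\in(0,1)$ solve $(1-q)J(q)=1$. Then $\limsup\mathrm{Risk}_d\le1-q_*$.*

*(b) If $\alpha\ge1$, then for a constant $C$ depending only on $M$,*
$$\frac1{J(1)+C\alpha^{2/3}}\le\liminf\mathrm{Risk}_d\le\limsup\mathrm{Risk}_d\le\frac1{J(1)} .$$

*(c) If $ms\le\epsilon<1$ holds $\nu$-almost everywhere, then*
$$\min\Big\{1,\frac{1-\epsilon}\kappa\Big\}\le\liminf\mathrm{Risk}_d\le\limsup\mathrm{Risk}_d\le\min\Big\{1,\frac{1+\epsilon}\kappa\Big\}.$$

For a fixed mix of user types, $J(1)$ is proportional to $\alpha$. The two sides of (b) therefore agree to first order as $\alpha\to\infty$.

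For comparison, take $k=1$ and spherical Gaussian noise. The optimal squared cosine is then the root of $(1-q)\int\frac{m^2s^2}{1+qms}d\nu=1$, or zero if there is no positive root [HYFB23, BR22]. So by (a), if every user has $m\ge2$ points, $\frac m{m-1}n$ users with arbitrary noise do at least as well as $n$ users with spherical noise. By Theorem 3.1, this factor cannot be reduced when $s\le1$.

### 3.1 Upper Bound

A *weight rule* assigns to each $(m,s)$ a symmetric $m\times m$ matrix $T$ with nonnegative entries, continuously in $s$. Let $T_i=T(m_i,s_i)$, let $X_i$ be the matrix with rows $x_{ij}^{\mathsf T}/\eta_i$, and put
$$A_i=\tfrac1d\,X_i^{\mathsf T}T_iX_i .$$
The rule has parameters
$$\Lambda=\int s\,\mathbf 1^{\mathsf T}T\mathbf 1\,d\nu,\quad \Lambda_0=\int\operatorname{tr}T\,d\nu,\quad R^2=\int\|T\|_F^2\,d\nu,\quad b=\int s\|T\mathbf 1\|^2d\nu,$$
and we set $\Delta=\Lambda-\Lambda_0$. Here $\Lambda$ is the signal, $\Lambda_0$ bounds the bias from the unknown covariances, and $R$ measures the fluctuations.

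Our estimator depends on constants $N,L\in\mathbb N$ and $\rho>0$.

1. Sort the users lexicographically by $(m_i,s_i)$ and reserve every $N$-th one.
2. Summing over tuples of distinct unreserved users, form the symmetric matrix
$$F=\sum_{i_1,\dots,i_L\text{ distinct}}A_{i_1}\cdots A_{i_L}.$$
Let $V$ be the span of its $\lceil\rho d\rceil$ eigenvectors with the largest absolute eigenvalues.
3. Project onto $V$ the first two points of each reserved user with $m_i\ge2$. Return the estimator of Fact 2.3, computed inside $V$.

The running time is polynomial because $L$ is constant.

**Theorem 3.3.** *Suppose $\Delta>R$. For every $\epsilon>0$ there are $N,L,\rho$ such that, with probability $1-o(1)$ uniformly over instances,*
$$\cos^2\theta\ge\frac\Delta\Lambda\cdot\frac{\Delta^2-R^2}{\Delta^2+b}-\epsilon .$$

The proof is in Appendix A. Since no user is repeated, the signal in $F$ grows like $\Lambda^L$, while a typical singular value grows at most like $(\Lambda_0+R)^L$. Hence $V$ captures a fixed part of $\Gamma$. It may also contain spurious directions, but its dimension is small enough for the reserved users to remove them.

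*Proof of the upper bounds in Theorems 3.1 and 3.2.* For Theorem 3.1, give $T$ off-diagonal entries $s$ and diagonal entries $(s-1)_+$. Then $\Delta=R^2=\kappa$, so $\Delta>R$ when $\kappa>1$.

For Theorem 3.2(a), write $q=q_*$ and take $T=\frac s{1+q(m-1)s}(\mathbf 1\mathbf 1^{\mathsf T}-I)$. Then $\Lambda_0=0$ and $\Delta=R^2+qb=J(q)$. Since $(1-q)\Delta=1$,
$$\Delta^2-R^2=\Delta^2-\Delta+qb=q(\Delta^2+b).$$
Theorem 3.3 now gives (a).

The upper bounds in (b) and (c) are trivial if $J(0)\le1$. Otherwise $1-q_*=1/J(q_*)$. We always have $J(q_*)\ge J(1)$, and in case (c) we have $J(q_*)\ge\kappa/(1+\epsilon)$. ∎

### 3.2 Lower Bounds

Our first hard instance removes noise along the subspace. With $t=\min\{s,1\}$, define
$$\Psi(q)=(1-q)\int\Big[\frac{(ms-t)^2}{1+q(ms-t)}+\frac{(m-1)t^2}{1-qt}\Big]d\nu .$$
Direct calculation gives $\Psi(0)=\kappa$.

**Theorem 3.4.** *If $q\in(0,1)$ and $\Psi(q)<1$, then $\liminf\mathrm{Risk}_d\ge1-q$. This holds even for Gaussian noise that is independent of the means and identically distributed within each user.*

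The instance produces spikes of both signs along the same direction. The following lemma, proved in Appendix B, limits what they reveal together.

**Lemma 3.5.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Given $u$, let $y_a\sim N(0,I+\beta_auu^{\mathsf T})$ be independent. Suppose the $\beta_a$ lie in a fixed compact subset of $(-1,\infty)$ and $\frac1d\sum_a\delta_{\beta_a}$ converges weakly to a finite measure $\pi$. Suppose $q\in(0,1)$ satisfies*
$$(1-q)\int\frac{\beta^2}{1+q\beta}\,d\pi<1 .$$
*Then every matrix $B$ computed from the $y_a$, with $0\preceq B\preceq I$ and $\operatorname{tr}B\le k$, satisfies $\limsup\mathbb E\,u^{\mathsf T}Bu\le q$.*

*Proof of Theorem 3.4.* Replace $t$ by $(1-\delta)t$, with $\delta>0$ so small that $\Psi(q)<1$ still holds. Let $t_i$ be its value for user $i$. Draw a uniformly random orthonormal frame $u_1,\dots,u_k$, let $\Gamma$ be its span, and take
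$$z_{ij}\sim N\big(0,\eta_i^2(I-t_iP)\big).$$
This noise satisfies (1).

Multiply $X_i$ by an orthogonal matrix whose first row is $\mathbf 1^{\mathsf T}/\sqrt{m_i}$. Given $\Gamma$, the resulting rows are independent with laws $N(0,I+\beta P)$. The first has $\beta=m_is_i-t_i$, and the other $m_i-1$ have $\beta=-t_i$.

Reveal $u_2,\dots,u_k$ to the estimator. The components of the data along these vectors carry no information about $u_1$. On their orthogonal complement we have the experiment of Lemma 3.5, in dimension $d-k+1$ and with $u=u_1$. Let $B$ be the compression of $\hat P$ to that complement, averaged over all randomness other than these observations. Then $\mathbb E\cos^2\theta\le\mathbb E\,u_1^{\mathsf T}Bu_1$, and the lemma applies. ∎

When the error is small, we use a different instance, in which the noise covariance moves against the subspace. Appendix C proves the following finite-sample bound.

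**Theorem 3.6.** *For $0<\delta\le1/(8M)$ and a constant $C$ depending only on $M$,*
$$\mathrm{Risk}_d\ge\frac{d-k}{\sum_i\gamma_i^*+C\delta n+10d/\delta^2}.$$

*Proof of the lower bounds in Theorems 3.1 and 3.2.* For $q\in(0,1)$ and $\beta\ge-1$ we have $\frac{1-q}{1+q\beta}\le1$, strictly when $\beta>0$. Users with $m\ge2$ have $ms-t>0$. Thus $\Psi(q)<\kappa$ for every $q\in(0,1)$. If $\kappa\le1$, Theorem 3.4 gives $\mathrm{Risk}_d\to1$.

For (b), take $\delta=\alpha^{-1/3}/(8M)$ in Theorem 3.6. In case (c), both denominators in $\Psi$ are at least $1-\epsilon$. Hence $\Psi(q)\le(1-q)\kappa/(1-\epsilon)$, and Theorem 3.4 applies whenever $1-q<(1-\epsilon)/\kappa$. ∎

### 3.3 The Spectral Estimator Misses the Threshold

**Proposition 3.7.** *Let $k=1$, $m_i=2$, $\sigma=\eta_i=1$ and $z_{ij}\sim N(0,I-uu^{\mathsf T})$, where $u$ spans $\Gamma$. If $1/2<\alpha\le5/8$, then $\kappa>1$, but the estimator of [DFHT22] with its prescribed equal weights has $\cos\theta\to0$ in probability.*

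The proof is in Appendix D.

## A Proof of Theorem 3.3

We first analyze Step 2 as if no users were reserved. Rescale the data so that user $i$ has mean $\tilde\mu_i=\mu_i/\eta_i$ and noise level $1$.

By the law of large numbers in dimension $k$, the following hold with probability $1-o(1)$:
$$\max_i\|\tilde\mu_i\|\le\log d,\qquad \frac1d\sum_i(\mathbf 1^{\mathsf T}T_i\mathbf 1)\tilde\mu_i\tilde\mu_i^{\mathsf T}=\Lambda P+o(1),\qquad \frac1d\sum_i\|T_i\mathbf 1\|^2\tilde\mu_i\tilde\mu_i^{\mathsf T}=bP+o(1).$$
Matrix errors are measured in spectral norm. Condition on such means. From now on $L$ is fixed and $\tilde O$ hides powers of $\log d$. All estimates are uniform over instances, over these means, and over deterministic vectors of bounded norm.

Put $\bar A_i=\mathbb EA_i$, $E_i=A_i-\bar A_i$ and $\bar A=\sum_i\bar A_i$. Then $\|\bar A_i\|=\tilde O(1/d)$ and $\bar A\succeq0$. The noise covariances lie between $0$ and $I$, so
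$$\bar A=\Lambda P+S+o(1)\qquad\text{with }0\preceq S\preceq\Lambda_0I .$$
The top $k$ eigenvalues of $\bar A$ are therefore at least $\Lambda-o(1)$, and the others are at most $\Lambda_0+o(1)$.

Let $W$ be the top-$k$ eigenspace, with projection $P_W$. For a unit vector $u\in\Gamma$ we have $\Lambda-o(1)\le u^{\mathsf T}\bar Au\le\Lambda_0+\Lambda\|P_Wu\|^2+o(1)$. Hence
$$\|P_Wu\|^2\ge\Delta/\Lambda-o(1). \tag{2}$$

### A.1 Products over distinct users

Let $x,x'$ be distinct data points, and let $v$ and $C$ be deterministic with norm at most $1$. By (1), in every fixed $L^p$ norm,
$$v^{\mathsf T}x=\tilde O(1),\qquad x^{\mathsf T}Cx=\tilde O(d),\qquad x^{\mathsf T}Cx'=\tilde O(\sqrt d). \tag{3}$$
The second bound follows by summing over coordinates in $\|x\|^2$. The third follows by conditioning on $x'$.

A *chain* of length $r$ is a vector $y=C_1E_{i_1}\cdots C_rE_{i_r}w$, where the indices are distinct and the $C_l$ and $w$ are deterministic with bounded norm. A chain of length $0$ is a deterministic vector.

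**Lemma A.1.** *Chains $y,y'$ of lengths $r,r'$ satisfy $\|\langle y,y'\rangle\|_{L^2}=\tilde O(d^{-(r+r')/2})$. If $r+r'\ge1$ and the chains do not begin with the same index, the bound improves by a factor $d^{-1/2}$.*

*Proof.* Put $p=r+r'$ and expand each $E_i$ as $A_i-\bar A_i$. Consider a term with $p'$ factors of the form $A_i$. If $p'=0$, it is $\tilde O(d^{-p})$.

Otherwise write each $A_i$ as a sum of outer products. The term becomes $\tilde O(d^{-p})$ times a bounded sum of products, each containing two linear forms and $p'-1$ bilinear forms as in (3). At most one bilinear form involves a single user, namely the one joining the two chains. Hölder's inequality gives $\tilde O(d^{-p+p'/2})$.

This is $\tilde O(d^{-(p+1)/2})$ when $p'<p$. When $p'=p$ and the chains do not begin with the same index, every bilinear form involves two users, and we gain the same factor. ∎

In particular, $\|\mathbb E[E_iCE_i]\|=\tilde O(\|C\|/d)$ for deterministic $C$.

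For $\ell\in\mathbb Z_{\ge0}^r$, write $|\ell|=\sum_l\ell_l$ and
$$Y_\ell(w)=\sum_{\mathbf i}y_{\mathbf i},\qquad y_{\mathbf i}=\bar A^{\ell_1}E_{i_1}\cdots\bar A^{\ell_r}E_{i_r}w ,$$
where $\mathbf i$ ranges over $r$-tuples of distinct users. For $r=0$ this is just $w$.

**Lemma A.2.** *Up to an error of $L^2$ norm $\tilde O(1/d)$,*
$$Fw=\bar A^Lw+\sum_{r=1}^LZ_r,\qquad Z_r=\sum_{\ell\in\mathbb Z_{\ge0}^r,\ |\ell|\le L-r}Y_\ell\big(\bar A^{L-r-|\ell|}w\big).$$

*Proof.* Substitute $A_i=\bar A_i+E_i$ in $F$, and fix the $r$ positions that carry a factor $E_i$. The corresponding term on the right contains extra tuples. In these, the $E$-indices are distinct, but one of the other $L-r$ indices repeats an index of the tuple.

In the second moment of the sum over extra tuples, a pair contributes only if its two sets of $E$-indices agree. There are $O(n^{r+2(L-r-1)})$ such pairs. By Lemma A.1, each contributes $\tilde O(d^{-r-2(L-r)})$. ∎

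**Lemma A.3.** *Let $Y=\sum y_{\mathbf i}$ and $Y'=\sum y'_{\mathbf j}$ be two such sums, of lengths $r$ and $r'$. Up to an error of $L^2$ norm $\tilde O(d^{-1/2})$, the inner product $\langle Y,Y'\rangle$ equals $0$ if $r\ne r'$, and equals $\sum_{\mathbf i}\mathbb E\langle y_{\mathbf i},y'_{\mathbf i}\rangle$ if $r=r'$.*

*Proof.* First consider the terms with $\mathbf i=\mathbf j$. Two of them are independent unless their tuples intersect. By Lemma A.1, their sum has variance $O(n^{2r-1})\,\tilde O(d^{-2r})=\tilde O(1/d)$.

The second moment of the remaining sum is
$$\sum_{\mathbf i\ne\mathbf j,\ \mathbf i'\ne\mathbf j'}\mathbb E\big[\langle y_{\mathbf i},y'_{\mathbf j}\rangle\langle y_{\mathbf i'},y'_{\mathbf j'}\rangle\big].$$
A term vanishes if some index occurs only once among the four tuples. The terms with fewer than $r+r'$ distinct indices total $\tilde O(1/d)$, by Lemma A.1 and Cauchy–Schwarz.

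In the other $O(n^{r+r'})$ terms, every index occurs exactly twice. If $i_1=j_1$, this index occurs nowhere else. Integrating it out replaces $E_{i_1}CE_{i_1}$ by a deterministic matrix of norm $\tilde O(1/d)$. Repeat this until the common prefixes in both inner products are exhausted. Since $\mathbf i\ne\mathbf j$ and $\mathbf i'\ne\mathbf j'$, the improved bound of Lemma A.1 then applies to both. Each term is thus $\tilde O(d^{-(r+r')-1})$. ∎

The next lemma is where the exact noise level enters.

**Lemma A.4.** *For $r\ge1$, with the convention $0^0=1$,*
$$\sum_{\mathbf i}\mathbb E\|y_{\mathbf i}\|^2\le(R^2+b)\,R^{2(r-1)}\Lambda_0^{2|\ell|}\|w\|^2+o(1).$$

*Proof.* Let $\mathcal S(K)=\sum_i\mathbb E[E_iKE_i]$. We claim that for $0\preceq K\preceq I$,
$$\mathcal S(K)\preceq\frac{\operatorname{tr}K}d\,(R^2I+bP)+o(1)I. \tag{4}$$

Let $z$ be a noise vector and $\xi$ an independent standard Gaussian vector. As in [HKZ12], for $0<t\le1/2$,
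$$\mathbb Ee^{tz^{\mathsf T}Kz/2}=\mathbb Ee^{\sqrt t\,\xi^{\mathsf T}K^{1/2}z}\le\det(I-tK)^{-1/2}\le e^{(t\operatorname{tr}K+t^2d)/2}.$$
Taking $t=d^{-1/2}$ shows that $(z^{\mathsf T}Kz-\operatorname{tr}K)_+$ has $L^2$ norm $O(\sqrt d)$. Together with (3), this gives $X_iKX_i^{\mathsf T}\preceq(\operatorname{tr}K+\zeta_i)I$ for some $\zeta_i\ge0$ with $\|\zeta_i\|_{L^2}=\tilde O(\sqrt d)$.

Since $\mathbb E[E_iKE_i]\preceq\mathbb E[A_iKA_i]$, every unit vector $v$ satisfies
$$\begin{aligned}d^2\,v^{\mathsf T}\mathbb E[E_iKE_i]v&\le\mathbb E\big[(\operatorname{tr}K+\zeta_i)\|T_iX_iv\|^2\big]\\&\le\operatorname{tr}K\,\big(\|T_i\|_F^2+\|T_i\mathbf 1\|^2\langle\tilde\mu_i,v\rangle^2\big)+\tilde O(\sqrt d).\end{aligned}$$
Summing over $i$ proves (4).

Now define $K_0=I$ and $K_l=\mathcal S(\bar A^{\ell_l}K_{l-1}\bar A^{\ell_l})$. Each map $K\mapsto\mathbb E[E_iKE_i]$ preserves positive semidefiniteness. Dropping the distinctness constraint when composing these maps therefore gives $\sum_{\mathbf i}\mathbb E\|y_{\mathbf i}\|^2\le w^{\mathsf T}K_rw$.

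By (4), all the $K_l$ have bounded norm. Only $k$ eigenvalues of $\bar A$ exceed $\Lambda_0+o(1)$, and $\operatorname{tr}P=k$. Hence
$$\tfrac1d\operatorname{tr}K_l\le R^2\Lambda_0^{2\ell_l}\cdot\tfrac1d\operatorname{tr}K_{l-1}+o(1).$$
Use this for $l<r$. For the last step, use (4) with $R^2I+bP\preceq(R^2+b)I$. ∎

Lemmas A.3 and A.4 show that, with an error tending to zero in $L^2$,
$$\|Y_\ell(w)\|\le C_1R^r\Lambda_0^{|\ell|}\|w\|+o(1),\qquad C_1=\sqrt{1+b/R^2}. \tag{5}$$

### A.2 The subspace $V$

Let $w$ be a unit eigenvector of $\bar A$ orthogonal to $W$. The sum defining $Z_r$ has $\binom Lr$ terms. By Lemma A.2 and (5), $\|Fw\|\le C_1(\Lambda_0+R)^L+o(1)$, again with error in $L^2$. Each of the other $k$ eigenvectors has $\mathbb E\|Fw\|^2=O(1)$. Summing over an eigenbasis gives
$$\|F\|_F\le\sqrt d\,\big(C_1(\Lambda_0+R)^L+o_P(1)\big).$$
Let $\Pi$ be the projection onto $V$. By the choice of $V$,
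$$\|(I-\Pi)F\|\le\frac{\|F\|_F}{\sqrt{\rho d}}\le C_1\rho^{-1/2}(\Lambda_0+R)^L+o_P(1). \tag{6}$$

Now fix a unit vector $u\in\Gamma$. Choose $w\in W$ with $\bar A^Lw=P_Wu/\|P_Wu\|$. Then $\|\bar A^{L-j}w\|\le\Lambda^{-j}+o(1)$ for $0\le j\le L$. By (5),
$$\|Z_r\|\le C_1R^r\sum_{\ell\in\mathbb Z_{\ge0}^r}\Lambda_0^{|\ell|}\Lambda^{-r-|\ell|}+o_P(1)=C_1(R/\Delta)^r+o_P(1).$$
By Lemma A.3, the $Z_r$ are asymptotically orthogonal to each other and to every bounded deterministic vector. Therefore
$$\langle u,Fw\rangle=\|P_Wu\|+o_P(1),\qquad \|Fw\|^2\le1+\frac{R^2+b}{\Delta^2-R^2}+o_P(1)=\frac{\Delta^2+b}{\Delta^2-R^2}+o_P(1).$$

We also have $\langle u,Fw\rangle\le\|\Pi u\|\,\|Fw\|+\|(I-\Pi)F\|\,\|w\|$. Write $q=\frac\Delta\Lambda\cdot\frac{\Delta^2-R^2}{\Delta^2+b}$. Then (2) and (6) give
$$\|\Pi u\|\ge\sqrt q-C_1\rho^{-1/2}\Big(\frac{\Lambda_0+R}\Lambda\Big)^L-o_P(1). \tag{7}$$
Since $\Delta>R$, the middle term is arbitrarily small for large $L$. The map $u\mapsto\|\Pi u\|$ is $1$-Lipschitz and $k$ is fixed. A finite net therefore extends (7), with arbitrarily small loss, to all unit $u\in\Gamma$ at once.

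### A.3 The reserved users

Reserving users multiplies $\Lambda,\Lambda_0,R^2$ and $b$ by $1-1/N$. For large $N$ this preserves $\Delta>R$ and changes $q$ arbitrarily little. Fix such an $N$.

At least $cd/N$ reserved users have two or more points, where $c>0$ depends only on $\nu$. The empirical second moment of their means is $\sigma^2P+o_P(1)$.

Condition on all the means and on the unreserved data. The projected noise of the reserved users is still independent and satisfies (1). By (7) with $L$ large, their projected means span $\Pi\Gamma$, with $\sigma_1^2\le2\sigma^2$ and $\sigma_k^2\ge q\sigma^2/4$. Fact 2.3 with $\delta=1/d$ gives
$$\sin\angle(\hat\Gamma,\Pi\Gamma)=O\big(q^{-1}\sqrt{\rho N}\big),$$
where the constant depends only on $M$ and $\nu$.

Finally, $\cos\angle(\Pi\Gamma,\Gamma)=\min_{u\in\Gamma,\|u\|=1}\|\Pi u\|$. Choose $\rho$ small and then $L$ large. The triangle inequality for the sine of the angle completes the proof. ∎

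## B Proof of Lemma 3.5

Put $\tau_a=\beta_a/(1+\beta_a)$ and $H=\frac1d\sum_a\tau_ay_ay_a^{\mathsf T}$. The posterior density of $u$ is proportional to $\exp(\frac d2u^{\mathsf T}Hu)$. Define
$$\lambda=1+\int\beta\,d\pi,\qquad e=\lambda-1-u^{\mathsf T}Hu .$$
The variable $u^{\mathsf T}Hu$ has mean $\frac1d\sum_a\beta_a$ and variance $O(1/d)$, so $\mathbb E|e|\to0$.

Let $K$ be a symmetric matrix that depends only on the data $y$ and commutes with $H$. On the sphere, the vector field $Ku-(u^{\mathsf T}Ku)u$ has divergence $\operatorname{tr}K-d\,u^{\mathsf T}Ku$. Integrating by parts against the posterior gives
$$\mathbb E\big[u^{\mathsf T}K(\lambda-H)u\mid y\big]=\frac{\operatorname{tr}K}d+\mathbb E\big[e\,u^{\mathsf T}Ku\mid y\big]. \tag{8}$$

Let $\omega_d$ be the expected spectral measure of $H$ at $u$, so that $\int f\,d\omega_d=\mathbb E\,u^{\mathsf T}f(H)u$. These measures are tight because $\mathbb E\|Hu\|^2=O(1)$. Pass to a subsequence along which $\mathbb E\,u^{\mathsf T}Bu$ tends to its limit superior and $\omega_d\to\omega$. Put $a=\omega(\{\lambda\})$. We show that this atom bounds the overlap, and then we bound the atom.

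**The overlap is at most $a$.** Let $Q=\mathbb E[uu^{\mathsf T}\mid y]$. The posterior is invariant under sign changes in an eigenbasis of $H$, so $Q$ is diagonal in that basis. For a basis vector $v$ with eigenvalue $x$, taking $K=vv^{\mathsf T}$ in (8) gives
$$|\lambda-x|\;v^{\mathsf T}Qv\le\frac1d+\mathbb E\big[|e|\mid y\big].$$
Let $\Pi_\epsilon$ be the spectral projection of $H$ for the interval $[\lambda-\epsilon,\lambda+\epsilon]$. It follows that $\mathbb E\|(I-\Pi_\epsilon)Q\|\to0$. Since $0\preceq B\preceq I$ and $\operatorname{tr}B\le k$,
$$\mathbb E\,u^{\mathsf T}Bu=\mathbb E\operatorname{tr}(BQ)\le\omega_d([\lambda-\epsilon,\lambda+\epsilon])+k\,\mathbb E\|(I-\Pi_\epsilon)Q\| .$$
Letting $d\to\infty$ and then $\epsilon\to0$ bounds the limit by $a$.

**The atom is at most $q$.** The matrix $H$ is a perturbation of rank at most two of the matrix in Fact 2.1. Apply (8) to the real and imaginary parts of $K=(z-H)^{-1}$ and take limits:
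$$\int\frac{\lambda-x}{z-x}\,d\omega(x)=g(z).$$
Take $z=\lambda+i\epsilon$ with $\epsilon\downarrow0$. The integrand has modulus at most $1$, vanishes at $x=\lambda$, and tends to $1$ elsewhere. Thus $g(z)\to1-a$.

Multiply the equation in Fact 2.1 by $g$ and pass to this limit. We have $\frac\tau{1-\tau(1-a)}=\frac\beta{1+a\beta}$, and the denominators are bounded away from zero. Hence
$$1=(1-a)\Big(\lambda-\int\frac\beta{1+a\beta}\,d\pi\Big)=(1-a)\Big(1+a\int\frac{\beta^2}{1+a\beta}\,d\pi\Big).$$
So either $a=0$ or $(1-a)\int\frac{\beta^2}{1+a\beta}d\pi=1$. The left side of the last equation is nonincreasing in $a$, and it is less than $1$ at $q$. In both cases $a\le q$. ∎

## C Proof of Theorem 3.6

In this proof, constants in $O(\cdot)$ depend only on $M$. Let $h\in\operatorname{span}(e_{k+1},\dots,e_d)$ have coordinates $|h_l|\le\delta/\sqrt d$, so that $\|h\|\le\delta$. Put $a=(1+\sqrt{1-4\|h\|^2})/2$, which satisfies $a(1-a)=\|h\|^2$.

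Let $P(h)$ be the projection onto the span of $e_2,\dots,e_k$ and the unit vector $\sqrt a\,e_1+h/\sqrt a$. For $l>k$,
$$P(h)_{l1}=h_l,\qquad\|P(h)-P(0)\|\le2\delta,\qquad\big\|\partial_lP(h)-e_le_1^{\mathsf T}-e_1e_l^{\mathsf T}\big\|_F=O(\delta).$$

Set $c_i=s_i/(1+(m_i-1)s_i)\le M$. Give user $i$ Gaussian noise with covariance $\eta_i^2\Sigma_i(h)$, where
$$\Sigma_i(h)=(1-2c_i\delta)I-c_i\big(P(h)-P(0)\big).$$
Then $I/2\preceq\Sigma_i(h)\preceq I$, so (1) holds.

Transform the points as in the proof of Theorem 3.4. User $i$ then supplies one centered Gaussian vector with covariance $\Sigma_i(h)+m_is_iP(h)$ and $m_i-1$ with covariance $\Sigma_i(h)$, all independent. The Fisher information of $N(0,G(h))$ about $h_l$ is $\frac12\|G^{-1/2}(\partial_lG)G^{-1/2}\|_F^2$. So user $i$ contributes
$$\frac{(m_is_i-c_i)^2}{1+m_is_i}+(m_i-1)c_i^2+O(\delta)=\frac{m_i(m_i-1)s_i^2}{1+(m_i-1)s_i}+O(\delta)=\gamma_i^*+O(\delta).$$

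Give the coordinates of $h$ independent squared-cosine priors. Apply Fact 2.2 to each coordinate, conditionally on the others, with $w=\delta/\sqrt d$. The theorem follows because
$$\sin^2\theta=\|\hat P-P(h)\|^2\ge\sum_{l>k}(\hat P_{l1}-h_l)^2. \qquad∎$$

## D Proof of Proposition 3.7

Here $\kappa=2\alpha>1$. Write $y_{i+}=\sqrt2\,a_iu+\xi_{i+}$ and $y_{i-}=\xi_{i-}$. The $a_i$ are standard normal, the $\xi_{i\pm}$ are standard Gaussian in $u^\perp$, and all are independent. The estimator is the top eigenvector of
$$H=\frac1d\sum_i\big(y_{i+}y_{i+}^{\mathsf T}-y_{i-}y_{i-}^{\mathsf T}\big).$$
Let $H'$ be the compression of $H$ to $u^\perp$, and let $G=(z-H')^{-1}$. By Fact 2.1, $\frac1d\operatorname{tr}G\to g$, where
$$z=\frac1g+\frac\alpha{1-g}-\frac\alpha{1+g}. \tag{9}$$

The Schur complement formula gives
$$\frac1{u^{\mathsf T}(z-H)^{-1}u}=z-\frac2d\sum_ia_i^2-\frac2{d^2}\sum_{i,j}a_ia_j\,\xi_{i+}^{\mathsf T}G\xi_{j+}.$$
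The last term is a quadratic form in $(a_i)$ whose matrix is independent of $(a_i)$ and has norm $O_P(1/d)$. It therefore differs from the trace of that matrix by $o_P(1)$.

By the Sherman–Morrison formula and concentration of Gaussian quadratic forms, $\frac1d\xi_{i+}^{\mathsf T}G\xi_{i+}\to g/(1-g)$ in probability. The convergence also holds in $L^1$, since $\|G\|\le1/\operatorname{Im}z$. Using (9),
$$\frac1{u^{\mathsf T}(z-H)^{-1}u}\to z-\frac{2\alpha}{1-g}=\frac1g-\frac{2\alpha}{1-g^2}.$$
Since $\|Hu\|=O_P(1)$, the spectral measure of $H$ at $u$ converges weakly in probability to a deterministic probability measure. If this limit has no atom, the distribution functions converge uniformly, and every eigenvector of $H$ is asymptotically orthogonal to $u$.

Suppose the limit has an atom at $x$. Then $1/g-2\alpha/(1-g^2)\to0$ as $z=x+i\epsilon$ approaches $x$. Taking imaginary parts in (9) gives
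$$|g|^{-2}>\alpha\big(|1-g|^{-2}+|1+g|^{-2}\big). \tag{10}$$
Since $2\alpha>1$, this keeps $g$ bounded. Any limit point $g_0$ then solves $1-g_0^2=2\alpha g_0$. So $g_0$ is real, and $|g_0|>1/2$ because $2\alpha\le5/4$. In the limit, (10) reads
$$\frac1{g_0^2}\ge\frac{2\alpha(1+g_0^2)}{(1-g_0^2)^2}=\frac{1+g_0^2}{2\alpha g_0^2}.$$
Thus $2\alpha\ge1+g_0^2>5/4$, a contradiction. ∎
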